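# First Order Methods with a Fixed Update Rule take Time Exponential in $1/\epsilon$ to Converge to Global Minimizers

Claude

*Autonomous unpublished manuscript*

## Abstract

Oracle lower bounds for global minimization grow exponentially with the dimension $d$, but only polynomially with the inverse accuracy $1/\epsilon$. We prove a far larger bound for methods that turn the latest oracle answer into a step by a fixed randomized rule. The rule is otherwise arbitrary, may take heavy-tailed steps, and may be combined with moderate momentum. On smooth functions with bounded oracle noise, the last iterate of every such method needs $\exp(\Omega(\epsilon^{-1}\ln\epsilon^{-1}))$ steps to reach expected error $\epsilon$, already in dimension one. For rules that respect reflections of the coordinates, the bound is $\exp(\Omega(d\epsilon^{-1}\ln\epsilon^{-1}))$, and a Langevin rule matches it. Finally, we construct a memoryless method that follows a schedule drawn in advance and needs only $\epsilon^{-O(d)}$ steps, so the lower bound cannot be extended to all schedules.

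## 1 Introduction

Many optimizers used in machine learning retain almost nothing of their history. Stochastic gradient descent (SGD) converts one noisy gradient into one step. So do its clipped, normalized and sign variants, Langevin dynamics, and descent with random restarts. Much effort has gone into choosing this conversion so that the iterates leave poor local minima. We ask how quickly the best possible choice converges to a global minimizer.

Kesari and Honorio [1] state a lower bound of order $2^d/(\ell\epsilon^2)$ for an oracle whose answers are built from $\ell$ coin tosses. Their framework treats gradient descent and methods with unlimited memory alike. They close by asking whether sequential constraints on the queries worsen the rate, and by how much. Some such constraint is necessary for a substantially worse dependence on $\epsilon$, because grid search is polynomial in $1/\epsilon$ (see Section 5.1).

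Exponential running times are known for particular dynamics with light-tailed noise [6, 7, 8]. Those arguments do not apply to a general rule: with heavy-tailed noise, wells are left in polynomial time [9]. To our knowledge, no bound superpolynomial in $1/\epsilon$ was known that covers all update rules (see Sections 5.2 and 5.3).

In this work, we prove such a bound and show that it is tight. We attach a temperature $\theta$ to an arbitrary rule and show that accuracy forces $\theta$ to be small. We then run the rule on a function with a narrow optimal well and a wide suboptimal one. Long steps that carry the iterate out of the wide well also carry it out of the narrow one. A convergent rule must therefore have light tails, and it then stays in the wide well for $e^{c/\theta}$ steps. In fixed dimension, the best worst-case error of a memoryless fixed rule after $T$ steps turns out to be of order $\ln\ln T/\ln T$.

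## 2 Preliminaries

This section defines the oracle, the methods and the function class.

### 2.1 Notation

The domain is the torus $\mathbb T^d$, where $\mathbb T=\mathbb R/2\pi\mathbb Z$. For $x\in\mathbb T$, $|x|$ is its distance from $0$. The letters $c,C$ and the notation $O(\cdot)$ refer to positive absolute constants, independent of $d$. Throughout, $\epsilon\le\epsilon_0$ for a sufficiently small absolute constant $\epsilon_0$, which is chosen after all other constants.

### 2.2 Stochastic first order oracles

**Definition 2.1.** An oracle answers a query $x$ with a random vector $Z=(Z_0,\dots,Z_d)\in[-4,4]^{d+1}$. Given the past, the law of $Z$ depends only on $f$ and $x$, and its mean is $J(x)=(f(x),\nabla f(x))$.

### 2.3 Non convex optimization with a fixed rule

**Definition 2.2.** A *fixed-rule method* consists of a Markov kernel $K$ from oracle answers to $[-\pi,\pi]^d$ and a momentum parameter $\gamma\in[0,1)$. It starts at $x_0$ with $v_0=0$. At time $t$ it queries $x_t$, receives $Z$, and sets
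$$\Delta_t\sim K(Z,\cdot),\qquad v_{t+1}=\gamma v_t+(1-\gamma)\Delta_t,\qquad x_{t+1}=x_t+v_{t+1}.$$
We write $W=1/(1-\gamma)$. The method is *symmetric* if, for each $i\ge1$, negating $Z_i$ reflects the law of $\Delta$ in coordinate $i$.

For $\gamma=0$ the method is *memoryless*. The range of $\Delta$ is then no restriction, since steps can be reduced modulo $2\pi$. With constant parameters, all the examples in the first paragraph of Section 1 are symmetric fixed-rule methods. So are random coordinate descent and SGD with symmetric Lévy noise. The rule may be tuned to $d$ and $\epsilon$. It does not read $x_t$, as otherwise the digits of $x_t$ could store the entire history.

The *convergence time* $T(\epsilon)$ is the least $T$ such that
$$\mathbb E f(x_t)-\min f\le\epsilon\qquad\text{for all }t\ge T, \tag{1}$$
for every $f$ in the class below, every $x_0$ and every oracle. If there is no such $T$, it is infinite. When $\gamma=0$, the Markov property extends a guarantee at time $T$ to all later times. In that case $T(\epsilon)$ is the usual complexity of the last iterate.

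### 2.4 Function class of interest

The class $\mathcal F$ consists of all $f\in C^2(\mathbb T^d)$ that satisfy, at every point,
$$|f|\le1,\qquad \sum_i|\partial_if|\le1,\qquad \sum_{i,j}|\partial_{ij}f|\le1 .$$

## 3 Problem Formulation

We introduce the hard functions and the hard oracle, and then prove two lemmas about an arbitrary convergent method.

### 3.1 Constructing a difficult subclass of functions

We use three shapes, each a function of one coordinate $x\in\mathbb T$.

A *bowl* is a function $c_0+\alpha(1-\cos x)$.

For the *traps*, fix a smooth $\psi:\mathbb R\to[0,1]$ supported in $[-1,1]$ with $\psi(0)=1$. Let $w\le 1/4$ be a small absolute constant, chosen in Lemma 3.2. Put $a=c_\psi w^2$ and
$$f_\pm(x)=\pm a(1-\cos x)-5a\,\psi\big((x-\pi)/w\big),\qquad x\in[0,2\pi].$$
Here $c_\psi$ depends only on $\psi$ and is small enough that $f_\pm\in\mathcal F$. We have $f_\pm(\pi)\le-3a$, and $f_\pm\ge-2a$ outside the narrow well around $\pi$. Hence
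$$f_\pm(x)-\min f_\pm\ge a\qquad\text{if }|x|\le\pi-w. \tag{2}$$

The *logarithmic well* is $H(x)=\ln\big(1+\epsilon^{-1/2}(1-\cos x)\big)$. Direct calculation gives
$$0\le H\le\ln(1/\epsilon),\qquad |H'(x)|\le C\min\{|x|^{-1},\epsilon^{-1/4}\},\qquad |H''|\le C\epsilon^{-1/2}. \tag{3}$$

### 3.2 Oracle answers and coin tossing

As in [1], the hard oracle tosses coins. The *coin oracle* returns $Z=4s$, where $s\in\{-1,1\}^{d+1}$ has probability
$$2^{-d-1}\big(1+\tfrac14\, s\cdot J(x)\big).$$
This is a valid oracle because $\|J(x)\|_1\le2$. It is the only oracle used in the lower bound.

Let $\mu$ be the law of $\Delta$ when $s$ is uniform, and in that experiment let $h(\Delta)=\frac14\mathbb E[s\mid\Delta]$. Given the past, the density of $\Delta_t$ with respect to $\mu$ is
$$1+h(\Delta)\cdot J(x_t)\in[\tfrac12,\tfrac32]. \tag{4}$$

Fix a coordinate $i$ and define
$$\sigma^2=\int\Delta_i^2\,d\mu,\qquad b=\int\Delta_i\,d\mu,\qquad b'=\int\Delta_ih_0\,d\mu,\qquad m=-\int\Delta_ih_i\,d\mu .$$
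Write $M=|m|$ and $\Lambda(r)=\mu(|\Delta_i|>r)$. The *temperature* of the coordinate is $\theta=\sigma^2/M$.

If $f$ depends only on coordinate $i$, the conditional mean of the $i$th coordinate of $\Delta_t$ is
$$D_t=b+b'f(x_t)-m\,\partial_if(x_t). \tag{5}$$
For a symmetric method, (5) holds for every $f$, with $b=b'=0$. Indeed, when $s$ is uniform, negating both $s_i$ and $\Delta_i$ preserves the law of $(s,\Delta)$. This gives $\mathbb E\Delta_i=0$ and $\mathbb E\Delta_is_j=0$ for $j\ne i$.

From now on $x_t,v_t,\Delta_t$ denote $i$th coordinates. We remove the momentum by a standard change of variables [17]. Put $\zeta_t=\gamma Wv_t$ and $y_t=x_t+\zeta_t$. Then, for every $f\in\mathcal F$,
$$y_{t+1}=y_t+\Delta_t,\qquad \zeta_{t+1}=\gamma(\zeta_t+\Delta_t),\qquad|\zeta_t|\le\pi W,\qquad\mathbb E|\zeta_t|\le\tfrac32W\sigma. \tag{6}$$

For a bounded process $X_t$, let $\langle X\rangle$ be the limit of $N^{-1}\sum_{t<N}\mathbb EX_t$. We take limits along a subsequence on which the finitely many averages in use converge. For $\phi\in C^2(\mathbb T)$, the increments of $\phi(y_t)$ telescope, so
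$$\langle\phi'(y)D\rangle+\langle R\rangle=0,\qquad\text{where } R_t=\phi(y_t+\Delta_t)-\phi(y_t)-\phi'(y_t)\Delta_t. \tag{7}$$

In the next two lemmas we assume that $W\le\epsilon^{-1/5}$. We also assume that (1) holds under the coin oracle with some finite $T$, for all $f\in\mathcal F$ and all $x_0$.

### 3.3 Optimizing well requires a low temperature

**Lemma 3.1.** *In every coordinate,*
$$0<M\le\sigma\le\theta\le C\epsilon\qquad\text{and}\qquad|b|+|b'|\le C\epsilon M .$$

The proof applies (7) to bowls and is given in Appendix A.1. The lemma controls only two moments of the step, so it leaves room for rare long steps that cross barriers quickly.

### 3.4 Lower bounds at low temperature

We next show that long steps cannot help.

**Lemma 3.2.** *In every coordinate, $T\ge e^{c/\theta}$, and*
$$\Lambda(r)\le\frac{256M}{r}\,e^{-cr/\theta}\qquad\text{for }32\theta\le r\le16w. \tag{8}$$

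**Proof.** Run the method on the trap $f_\pm$ whose sign is that of $m$. Then $(x_t,v_t)$ is a time-homogeneous Markov chain. By (5) and Lemma 3.1, we always have $|D_t|\le2M$, and
$$D_t=-M\big(a\sin x_t+O(\epsilon)\big)\qquad\text{if }|x_t|\le\pi-w. \tag{9}$$
Call a state *trapped* if $|x|\le\pi/2$ and $|y|\le\pi/2$. Set
$$\tau=\frac{20}{aw}=O(w^{-3}),\qquad n=\lceil\tau/M\rceil\le2\tau/M .$$
In Steps 1–3 the chain starts from an arbitrary state with $|v_0|\le\pi$. Let $S_t=\sum_{s<t}(\Delta_s-D_s)$ and $S^*=\max_{t\le n}|S_t|$. By (4), the increments of the martingale $S_t$ have conditional variance at most $\frac32\sigma^2$.

*Step 1: small noise leads into the wide well.* Let $w\le\rho\le1/4$. We claim that if $|y_0|\le\pi-4\rho$ and $S^*\le\rho/20$, then the state is trapped at all times in $[n/2,n]$.

Lift $y_t$ to $\mathbb R$, starting in $[-\pi,\pi]$, and lift $x_t$ as $y_t-\zeta_t$. Put $z_t=y_t-S_t$, so that $z_{t+1}=z_t+D_t$. Unrolling (6) and summing by parts gives
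$$|\zeta_t|\le\pi W\gamma^t+2MW+2S^* .$$
Let $t_1=\lceil\epsilon^{-1/2}\rceil$. Since $W\le\epsilon^{-1/5}$ and $M\le C\epsilon$, we obtain $|x_t-z_t|\le\rho/5$ for $t_1\le t\le n$. Up to time $t_1$, the sequence $z_t$ moves by at most $2Mt_1\le\rho$.

Suppose that $t\ge t_1$ and $1\le z_t\le\pi-3\rho$. Then $x_t\in[0.95,\pi-2\rho]$, so $\sin x_t\ge w$, and (9) gives $D_t\le-Maw/2$. The mirror statement holds for negative $z_t$. Thus $|z_t|$ falls below $1$ by time $t_1+5/(Maw)\le n/2$, and it stays at most $1+2M$ afterwards. The claim follows.

*Step 2: long steps empty the narrow well.* For $32\theta\le r\le16w$, let
$$q(r)=\frac{r\Lambda(r)}{256M},\qquad p=\sup_{32\theta\le r\le16w}q(r)^{\lceil16w/r\rceil}.$$
We claim that, from any state, the chain is trapped at time $n$ with probability at least $p/2$.

Fix $r$. One of the two tails carries at least half of $\Lambda(r)$, say the positive one. Let $k=\lfloor r/(16M)\rfloor$, which is at least $r/(32M)$ because $M\le\theta$. Over $k$ steps the drift contributes at most $r/8$. By Kolmogorov's inequality,
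$$\mathbb P\Big(\max_{t\le k}|S_t|>\tfrac38r\Big)\le\frac{2\theta}{3r}\le\frac12 .$$
For $t<k$, let $E_t$ be the event that the lifted path stays within $r/2$ of $y_0$ up to time $t$ and that $\Delta_t>r$. These events are disjoint. By (4), each has probability at least $\Lambda(r)/8$. So, with probability at least $q(r)$, the path advances by more than $r/2$ within $k$ steps. In particular, $q(r)\le1$.

Repeat this $\lceil16w/r\rceil$ times, using the strong Markov property. With probability at least $q(r)^{\lceil16w/r\rceil}$, the lifted path advances by more than $8w$ within $2w/M\le n/2$ steps. If it started in the arc $(\pi-4w,\pi+4w)$, it must have left it. Steps have length at most $\pi$, so the first exit cannot land in another lift of that arc.

Hence, from any state, $|y|\le\pi-4w$ holds at some time up to $n/2$ with probability at least $p$. Restart the chain at the first such time. Since $\frac32n\sigma^2\le3\tau\theta$, Kolmogorov's inequality gives $S^*\le w/20$ with probability at least $1/2$. Step 1 with $\rho=w$ proves the claim.

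The definition of $p$ and the bound $\lceil16w/r\rceil\le32w/r$ also give
$$\Lambda(16w)\le\frac{16M}{w}\,p,\qquad \Lambda(r)\le\frac{256M}{r}\,p^{\,r/(32w)}\quad(32\theta\le r\le16w). \tag{10}$$

*Step 3: the wide well is not left much faster.* We claim that $w$ and a constant $c_1>0$ can be chosen so that
$$\mathbb P(S^*>1/80)\le C_1\bar p,\qquad\text{where }\bar p=\max\{p,e^{-c_1/\theta}\} \tag{11}$$
and $C_1\ge1$ depends only on $w$. We may assume $\bar p<1$.

Put $\tilde\Delta=\Delta\mathbf 1\{|\Delta|\le16w\}$, and let $\tilde S_t$ be the martingale formed by centering the truncated steps. By (4) and (10), some step before time $n$ is truncated with probability at most $48\tau p/w$. Truncation changes the accumulated drift by at most
$$\frac{3n\sigma^2}{32w}\le\frac{3\tau\theta}{16w}\le\frac1{400}.$$
It therefore suffices to bound the probability that $\max_{t\le n}|\tilde S_t|>1/100$.

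Let $\lambda=200\ln(1/\bar p)$, so that $\lambda\theta\le200c_1$. We use (4) and the inequality $e^u-1-u\le u^2e^{|u|}/2$. They show that the conditional log moment generating function of an increment of $\tilde S$, at $\pm\lambda$, is at most
$$G=\int(\lambda\tilde\Delta)^2e^{\lambda|\tilde\Delta|}\,d\mu\le e\lambda^2\sigma^2+\sum_{1\le j\le16w\lambda}(j+1)^2e^{j+1}\Lambda(j/\lambda).$$
If $c_1\le1/6400$, then $1/\lambda\ge32\theta$, and (10) gives $\Lambda(j/\lambda)\le256M\lambda\, e^{-j/(6400w)}$. Consequently
$$nG\le2\tau\lambda\Big(200e\,c_1+256\sum_{j\ge1}(j+1)^2e^{\,j+1-j/(6400w)}\Big).$$
The sum is exponentially small in $1/w$, whereas $\tau=O(w^{-3})$. Fix first $w$ and then $c_1$ so small that $nG\le\lambda/200$. The maximal inequality for the supermartingales $\exp(\pm\lambda\tilde S_t-tG)$ gives
$$\mathbb P\Big(\max_{t\le n}|\tilde S_t|>\tfrac1{100}\Big)\le2e^{-\lambda/200}=2\bar p .$$
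This proves (11). By Step 1 with $\rho=1/4$, a trapped state is trapped again $n$ steps later with probability at least $1-C_1\bar p$.

*Step 4: comparing the two rates.* Start at $x_0=0$, and let $u_j$ be the probability of being trapped at time $jn$. Then $u_0=1$, and Steps 2 and 3 give
$$u_{j+1}\ge(1-C_1\bar p)\,u_j+\frac p2(1-u_j). \tag{12}$$
By (2), the expected error at time $jn$ is at least $au_j$.

Suppose that $p\ge e^{-c_1/\theta}$, so that $\bar p=p$. Summing (12) over $j$ gives $\limsup_ju_j\ge1/(2C_1+1)$. This contradicts (1), because $\epsilon<a/(2C_1+1)$.

Hence $p<e^{-c_1/\theta}$, and (10) yields (8). Moreover, (12) gives $u_j\ge1-jC_1e^{-c_1/\theta}$. The error at time $jn$ is therefore at least $a/2>\epsilon$ for every $j\le e^{c_1/\theta}/(2C_1)$. Since $\theta\le C\epsilon$, we conclude that $T\ge e^{c_1/(2\theta)}$. ∎

## 4 Main theorem and Proof

The logarithmic well now forces the temperature down to its sharp order.

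**Theorem 4.1.** *There are absolute constants $c,\epsilon_0>0$ with the following property. For all $d\ge1$ and $\epsilon\le\epsilon_0$, every fixed-rule method with $\gamma\le1-\epsilon^{1/5}$ satisfies*
$$T(\epsilon)\ge\exp\Big(\frac c\epsilon\ln\frac1\epsilon\Big).$$
*If the method is also symmetric, then*
$$T(\epsilon)\ge\exp\Big(\frac{c\,d}\epsilon\ln\frac1\epsilon\Big).$$
*Both bounds hold even if (1) is required only for the coin oracle.*

**Proof.** We may assume that the convergence time is finite, so both lemmas apply. Let $d'=d$ if the method is symmetric, and $d'=1$ otherwise. Run the method on
$$f=\frac A{d'}\sum_{i\le d'}H(x_i),\qquad A=\frac{100\,\epsilon}{\ln(1/\epsilon)}.$$
This function has minimum $0$, and it belongs to $\mathcal F$ by (3). In both cases (5) holds for every $i\le d'$. By (1), some such coordinate has $\langle H(x)\rangle\le\frac1{100}\ln(1/\epsilon)$. We work in that coordinate.

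If $|x|\ge\epsilon^{1/8}$, then $H(x)\ge\frac15\ln(1/\epsilon)$. This event therefore has average probability at most $1/20$. By (6) and Lemma 3.1, $\langle|\zeta|\rangle\le C\epsilon^{4/5}$. With $k=\lceil\epsilon^{-1/16}\rceil$, it follows that
$$\langle1-\cos ky\rangle\le\tfrac1{10}+k\epsilon^{1/8}+k\langle|\zeta|\rangle\le0.11 .$$
Next, (8) at $r=\sqrt\theta$ and the identity $\sigma^2=M\theta$ give
$$\int|\Delta|^3d\mu\le\sqrt\theta\,\sigma^2+\pi^3\Lambda(\sqrt\theta)\le2\sqrt\theta\,\sigma^2 .$$

Apply (7) with $\phi(y)=(1-\cos ky)/k^2$. By Taylor's theorem,
$$R_t\ge\tfrac12\Delta_t^2-\tfrac12(1-\cos ky_t)\Delta_t^2-\tfrac k6|\Delta_t|^3 .$$
Using (4) and $\theta\le C\epsilon$, we obtain
$$\langle R\rangle\ge\sigma^2\Big(\tfrac14-\tfrac34\cdot0.11-\tfrac12k\sqrt\theta\Big)\ge\frac{\sigma^2}8 .$$
On the other hand, $|\phi'(y)|\le\min\{1/k,\ |x|+|\zeta|\}$. By (3) and (5),
$$|\langle\phi'(y)D\rangle|\le\frac{|b|+|b'|}k+\frac{MA}{d'}\big\langle(|x|+|\zeta|)\,|H'(x)|\big\rangle\le\frac{|b|+|b'|}k+\frac{CMA}{d'} .$$
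The first term vanishes for a symmetric method. Otherwise $d'=1$, and Lemma 3.1 bounds that term by $CM\epsilon^{17/16}\le CMA$. In either case (7) gives
$$\theta=\frac{\sigma^2}M\le\frac{C\epsilon}{d'\ln(1/\epsilon)} .$$
Lemma 3.2 completes the proof. ∎

The next two results show how far Theorem 4.1 can go. The first says that its exponent is optimal up to a constant: in each fixed dimension for all rules, and uniformly in $d$ for symmetric rules.

**Theorem 4.2.** *For all $d$ and $\epsilon\le\epsilon_0$, some symmetric fixed-rule method with $\gamma=0$ has $T(\epsilon)\le\exp(Cd\epsilon^{-1}\ln\epsilon^{-1})$.*

The second says that the assumption of a fixed rule cannot be dropped. A *scheduled memoryless method* uses $x_{t+1}=x_t+\Delta_t$ with $\Delta_t\sim K_t(Z,\cdot)$. The sequence $(K_t)$ is drawn before the first query, independently of $f$, and the expectation in (1) includes this draw.

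**Theorem 4.3.** *For all $d$ and $\epsilon\le\epsilon_0$, some scheduled memoryless method has $T(\epsilon)\le\epsilon^{-Cd}$.*

Finally, on nonsmooth functions the lower bound persists without oracle noise, provided the method injects continuous noise of its own.

**Corollary 4.4.** *Let $d=1$, $\epsilon\le\epsilon_0$ and $\gamma\le1-\epsilon^{1/5}$. Consider a fixed-rule method that receives only the exact right derivative and whose step laws have no atoms. If it satisfies (1) from every start on all continuous piecewise linear functions with slopes $\pm4$, then $T\ge\exp(c\epsilon^{-1}\ln\epsilon^{-1})$.*

The proofs are in Appendices A.2–A.4.

## 5 Discussion

### 5.1 Comparison with oracle lower bounds [1–5]

A grid search that averages noisy values and remembers its best point takes $\epsilon^{-O(d)}$ queries. Any bound that covers all methods is therefore polynomial in $1/\epsilon$ for fixed $d$. This includes the bound stated in [1], the classical bounds [2], and the sharper minimax and instance-dependent bounds in [3, 4, 5]. For symmetric fixed rules, Theorem 4.1 raises the cost of grid search to a power of order $1/\epsilon$. Our proofs do not rely on the results of [1].

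The cause of the difficulty is also different. Uniform random steps visit an $\epsilon$-optimal point within $\epsilon^{-O(d)}$ expected queries. What a fixed rule cannot do quickly is settle there.

### 5.2 Comparison with metastability [6–12]

Crossing times exponential in the inverse temperature are classical for Langevin dynamics [6, 7]. Azizian et al. [8] obtain sharp estimates of this kind for constant-step SGD with light-tailed noise. These results are more precise than ours for the dynamics they treat, while ours holds over all rules. Theorem 4.2 is the familiar Langevin guarantee, in the spirit of [6, 12]. We prove it only to match our model exactly.

Lévy noise gives polynomial exit times [9] and has been proposed for global search [10]. It is known to favor wide wells, and counting the long jumps needed for an exit is central to [11]. Lemma 3.2 uses these ideas with no assumption on the tails of the step law, and derives the tails from convergence. Together with Lemma 3.1, it shows that any method covered by Theorem 4.1 with $T(\epsilon)<\infty$ has
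$$\Lambda(r)\le8e^{-cr/\epsilon}\qquad\text{for }C\epsilon\le r\le c .$$
Thus restarts or Lévy flights at a rate polynomial in $\epsilon$ prevent the guarantee (1), however long the method runs.

### 5.3 Comparison with memory lower bounds [13–16]

Memory–query tradeoffs for convex optimization, such as [16], give polynomial losses in high dimension. Closer in spirit are results on finite-state machines. A time-invariant machine has an error floor when testing hypotheses with bounded likelihood ratios [13], and time-varying rules can do better [14]. Probabilistic finite automata need exponential time to compare two lengths [15]. Our methods have a continuum of states and steps of arbitrary length, so those bounds do not apply to them. The decreasing levels in the proof of Theorem 4.3 recall the great deluge heuristic [18].

## 6 Conclusion

For symmetric fixed rules with moderate momentum, the optimal convergence time is $\exp(\Theta(d\epsilon^{-1}\ln\epsilon^{-1}))$, and Langevin dynamics attains it. Three questions remain open. We do not know whether the factor $d$ is necessary without symmetry. The schedule in Theorem 4.3 reads function values and is not symmetric, which leaves open symmetric and gradient-only schedules. Finally, our lower bound does not cover methods with further internal state, such as Adam.

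## Appendix A: Detailed Proofs

### A.1 Proof of Lemma 3.1

We use $1-\cos u\ge2u^2/\pi^2$ for $|u|\le\pi$.

First take the bowl $(1-\cos x)/2$. By (1), $\mathbb E|x_t|^2\le\pi^2\epsilon$ for $t\ge T$. Since $v_{t+1}\in[-\pi,\pi]$, we have $|v_{t+1}|\le|x_t|+|x_{t+1}|$. Also $\Delta_t=W(v_{t+1}-\gamma v_t)$, so (4) gives $\sigma^2\le CW^2\epsilon$. By (6), on every function in $\mathcal F$,
$$\mathbb E|\zeta_t|\le CW^2\sqrt\epsilon\le C\epsilon^{1/10}.$$

Next take the bowls with $c_0\in\{0,1/2\}$ and $\alpha=\epsilon/\delta^2$, where $\delta\le1/6$ is a small absolute constant. Until we fix $\delta$, the constants $C$ do not depend on it. By (1), $\langle|x|^2\rangle\le\pi^2\delta^2/2$. Hence $\langle|y|\rangle\le3\delta$ and $\langle\cos y\rangle\ge1/2$. By (5),
$$|D_t-(b+b'c_0)|\le2\alpha(|b'|+M).$$
Apply (7) with $\phi=\sin$, for which $|\langle R\rangle|\le\sigma^2$. This gives
$$|b+b'c_0|\le C(\sigma^2+\alpha|b'|+\alpha M).$$
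Use both values of $c_0$ and absorb the term $\alpha|b'|$. We get
$$|b|+|b'|\le C(\sigma^2+\alpha M), \tag{13}$$
and therefore $|D_t|\le C(\sigma^2+\alpha M)$ on these bowls.

Now take $\phi=1-\cos$. Then
$$R_t=\cos y_t\,(1-\cos\Delta_t)+\sin y_t\,(\sin\Delta_t-\Delta_t)\ge\big(2\pi^{-2}-|y_t|\big)\Delta_t^2 .$$
By (4) and (7),
$$\big(\pi^{-2}-\tfrac92\delta\big)\sigma^2\le\langle R\rangle\le\langle|y|\,|D|\rangle\le C\delta(\sigma^2+\alpha M).$$
Fixing $\delta$ small enough gives $\sigma^2\le C\epsilon M$. Then (13) gives $|b|+|b'|\le C\epsilon M$.

If $\sigma=0$, the coordinate never moves, which contradicts (1). Thus $\sigma>0$, and so $M>0$. Finally, $M\le\sigma$ by Cauchy–Schwarz, so $\theta=\sigma^2/M\ge\sigma$. ∎

### A.2 Proof of Theorem 4.2

Let $\beta=32d\epsilon^{-1}\ln(1/\epsilon)$, $N=\lceil e^{2\beta}\rceil$ and $\eta=2\pi/N$. The rule stays in place with probability $1/2$. Otherwise it picks a uniform coordinate $i$ and moves by $\pm\eta\mathbf e_i$ with probability $\frac12(1\mp\beta\eta Z_i/2)$.

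For every oracle, the iterates form a chain on a grid of $N^d$ points through $x_0$, with
$$P(x,x\pm\eta\mathbf e_i)=\frac{1\mp\beta\eta\,\partial_if(x)/2}{4d}.$$
Let $Q$ be the chain with $Q(x,x')=e^{-\beta(f(x')-f(x))/2}/(4d)$ for neighbors $x,x'$, and with the remaining mass at $x$. It is reversible with respect to $\nu\propto e^{-\beta f}$. Put $T=\lceil e^{3\beta}\rceil N^2\le e^{8\beta}$.

*The chains are close.* By Taylor's theorem, $P/Q=1+O(\beta^2\eta^2)$ on every transition, including staying in place. The relative entropy of one step is at most its chi-squared divergence, which is $O(\beta^4\eta^4)$. Over $T$ steps the relative entropy is thus $O(\beta^4e^{-\beta})$. By Pinsker's inequality, the two laws at time $T$ are within $\epsilon/8$ in total variation.

*The chain $Q$ has mixed.* When $f=0$, its spectral gap is $(1-\cos\eta)/(2d)\ge\eta^2/(10d)$. For $|f|\le1$, comparison of Dirichlet forms and variances gives a gap of at least $\Gamma=e^{-2\beta}\eta^2/(10d)$. All eigenvalues are at least $-1/3$, because $Q(x,x)\ge1/3$. The total variation distance from $\nu$ at time $T$ is therefore at most
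$$(\min\nu)^{-1/2}e^{-\Gamma T}\le\exp(\beta+2d\beta-e^\beta/d)\le\epsilon/8 .$$

*The measure $\nu$ is accurate.* At least a fraction $(\epsilon/30)^d$ of the grid lies within $\ell_\infty$ distance $\epsilon/8$ of a minimizer. Hence
$$\nu(f>\min f+\epsilon/4)\le(30/\epsilon)^de^{-\beta\epsilon/8}\le\epsilon/8 .$$
Since $f-\min f\le2$, the expected error under $\nu$ is at most $\epsilon/2$.

The error at time $T$ is thus at most $\epsilon$ from every start. The Markov property extends this to all later times. ∎

### A.3 Proof of Theorem 4.3

The method moves along a closed curve with velocity $f-\xi$, receives a small random push, and then runs the same motion backwards. If the level $\xi$ is below the minimum, the two motions nearly cancel. Otherwise the iterate ends at a point with value at most about $\xi$. Sweeping $\xi$ downwards thus finds the minimum without storing it. We prove an error bound of $C\epsilon$; rescaling $\epsilon$ then gives the theorem.

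*Reduction to a circle.* Let $N=\lceil1/\epsilon\rceil$, $u=(1,N^{-1},\dots,N^{1-d})$ and $L=2\pi N^{d-1}$. The curve $x_0+zu$ has period $L$. It passes within $\ell_\infty$ distance $2\pi/N$ of every point, as one sees by prescribing the first $d$ base-$N$ digits of $z/L$. The function $g(z)=f(x_0+zu)$ satisfies $|g|,|g'|,|g''|\le1$. Its minimum $g^*$ is at most $\min f+2\pi\epsilon$.

*The schedule.* Set $\kappa=\epsilon^6/L^2$, $\eta=\kappa^3$ and $n_0=\lceil\kappa^{-4}\rceil$. Draw independently $U$ uniform on $[0,\epsilon]$ and $n$ uniform on $\{0,\dots,n_0-1\}$. For each level $\xi=1+U-j\epsilon\ge-1$, in the order $j=0,1,\dots$, do the following.

1. Take $n$ steps $z\leftarrow z+\eta(Z_0-\xi)$.
2. Add to $z$ a fresh uniform number from $[0,\epsilon^4]$.
3. Take $n$ steps $z\leftarrow z-\eta(Z_0-\xi)$.

After the last level, stop moving. Every step is a multiple of $u$ whose law is determined by the schedule and the latest answer. The total number of steps is $O(n_0/\epsilon)\le\epsilon^{-Cd}$.

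*The last level with $\xi\ge g^*$.* This level depends only on $U$ and $g$, and $\xi-g^*$ is uniform on $[0,\epsilon)$. Put $V=g-\xi$ and $V_+=\max\{V,0\}$. Let $\chi$ be the tent function of integral one and half-width $\kappa$ centered at a minimizer of $g$. On its support, $V\le\kappa^2/2$. Define a periodic function $\phi$ by
$$\phi'=V_+-\Big(\int_0^LV_+\Big)\chi .$$
Then $V\phi'\ge V_+^2-L\kappa$. The oscillation of $\phi$ is at most $2L$, and $\phi'$ is $3L\kappa^{-2}$-Lipschitz. The chain of phase 3 therefore satisfies
$$\mathbb E\phi(z_{t+1})\le\mathbb E\phi(z_t)-\eta\,\mathbb EV_+(z_t)^2+\eta L\kappa+C\eta^2L\kappa^{-2}.$$
Start this chain from the uniform distribution and sum over $t$. We get
$$\frac1{n_0}\sum_{t<n_0}\mathbb EV_+(z_t)^2\le CL\kappa .$$
Given $U$ and $n$, the actual law of $z$ after phase 2 is at most $L\epsilon^{-4}$ times the uniform law. Averaging over $n$, we find that at the end of this level
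$$\mathbb EV_+(z)^2\le CL^2\kappa\epsilon^{-4}=C\epsilon^2 .$$
Hence $\mathbb Eg(z)\le g^*+C\epsilon$ at that time.

*Later levels.* Outside an event of probability $\epsilon$ that depends only on $U$, every later level has $V=g-\xi\in[\epsilon^2,2]$. For such a level, lift $z$ to $\mathbb R$ and define $\Psi$ by $\Psi'=1/V$. Then $\frac12\le\Psi'\le\epsilon^{-2}$ and $|\Psi''|\le\epsilon^{-4}$.

A step of phase 1 changes $\Psi(z)$ by $\eta$, plus a martingale increment of size $O(\eta\epsilon^{-2})$, plus a remainder $O(\eta^2\epsilon^{-4})$. The same holds in phase 3 with $-\eta$ in place of $\eta$. Phase 2 changes $\Psi(z)$ by at most $\epsilon^2$. The terms $\pm\eta$ cancel, so the expected absolute displacement over the level is at most
$$C\big(\epsilon^2+\sqrt{n_0}\,\eta\epsilon^{-2}+n_0\eta^2\epsilon^{-4}\big)\le C\epsilon^2 .$$
There are $O(1/\epsilon)$ levels and $g$ is 1-Lipschitz. The exceptional event adds at most $2\epsilon$ to the error, so the final expected error is at most $C\epsilon$. ∎

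### A.4 Proof of Corollary 4.4

Fix $f\in\mathcal F$, a start $x_0$ and a time $t\ge T$. Divide $\mathbb T$ into $N$ equal arcs. On an arc where $f$ has average slope $g$, assign slope $4$ to a fraction $\frac12(1+g/4)$ of the arc and slope $-4$ to the rest. Rotate this pattern cyclically within the arc by a uniform amount, independently across arcs. This defines a random piecewise linear function $\tilde f$ that agrees with $f$ at all endpoints of arcs. In particular, $\|\tilde f-f\|_\infty=O(1/N)$.

The first query in any arc returns a fresh variable in $\{-4,4\}$ with mean $f'(x)+O(1/N)$. We can thus couple the run on $\tilde f$ with the run on $f$ under the coin oracle. The two runs agree up to time $t$, except on an event of probability $O(t/N)$ or when the coin run visits some arc twice.

The step laws have no atoms, so the points $x_0,\dots,x_t$ of the coin run are almost surely distinct. The probability that the coupling fails therefore tends to zero as $N\to\infty$. Since (1) holds for every realization of $\tilde f$, it holds for $f$ under the coin oracle. Theorem 4.1 now applies. ∎
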